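# An elementary convergence proof for alternating minimization in mean field inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field approximations are usually computed by minimising a Kullback–Leibler divergence one coordinate at a time. Baqué, Hours, Fleuret and Fua (2015) proved that a proximal version of this procedure converges to a critical point. Their proof rests on the Łojasiewicz inequality and on an abstract convergence theorem built upon it. We give a short proof that needs neither. The iterates converge because the objective has only countably many critical points, whatever the model, and this holds because a certain determinant has constant term 1. The proof applies to every proximal weight, including zero.

## 1 Introduction

A posterior distribution over many interacting variables is rarely tractable. Mean field inference replaces it by a product distribution, chosen to make the Kullback–Leibler divergence small. This objective is not convex, but it can be minimised in closed form over any single coordinate, and the standard algorithm cycles through these minimisations.

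A decreasing objective does not force the iterates to converge (Powell, 1973). Baqué et al. (2015) added a proximal term to each step and proved that the whole sequence then converges to a critical point. They verify a decrease estimate and a gradient estimate, and then invoke two outside results: the gradient inequality of Łojasiewicz (1965) for analytic functions, and a convergence theorem for descent methods (Attouch et al., 2013).

The other routes to this theorem that we know of, through Absil et al. (2005) or Xu and Yin (2013), use the same inequality. The latter framework also allows steps with no proximal term. These arguments are short once the inequality is granted. However, the inequality carries the difficulty, and its proofs require the structure theory of semianalytic sets or resolution of singularities (see Bierstone and Milman, 1988).

Our contribution is a proof from which this ingredient is absent. A bounded sequence whose steps tend to zero either converges or has uncountably many cluster points. We show that the mean field equations never have uncountably many solutions. No genericity assumption is made, and no Lipschitz constant or bound on the length of the trajectory is needed. Besides calculus, we use only Hilbert's basis theorem and basic field theory.

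Several ideas are borrowed. The dichotomy above is due to Ostrowski (1966). Lemma 3 is a special case of a theorem of Ax (1971, Theorem 3), and the link between derivations and countability of solutions of exponential equations appears in Kirby (2010). We prove the case we need directly, with two classical devices: traces and Laurent coefficients, as in Liouville's theory of integration (see Rosenlicht, 1976), and the divergence form of a Jacobian. The closest recent work concerns Gaussian mixtures, for which Wang (2026), Okuno (2026) and Améndola and Rodriguez (2026) deduce finiteness of the critical set from transcendence theory. We have not found such an argument for mean field inference in the literature.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm |
| $Q=(q_1,\dots,q_N)$ | a point of $(0,1)^N$, or the product of Bernoulli laws with these means |
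| $\operatorname{logit} q$ | $\log\bigl(q/(1-q)\bigr)$ |
| countable | finite or countably infinite |
| $k$-derivation | a $k$-linear map $D$ with $D(ab)=a\,Db+b\,Da$ |

## 2 The variational problem

Fix an energy $\Psi:\{0,1\}^N\to\mathbb R$ and priors $p_1^0,\dots,p_N^0\in(0,1)$. The posterior is

$$P(x)\propto e^{-\Psi(x)}\prod_i (p_i^0)^{x_i}(1-p_i^0)^{1-x_i}.$$

Denote the divergence between two Bernoulli laws by

$$l(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

Up to an additive constant, $KL(Q\|P)$ equals

$$G(Q)=\Omega(Q)+\sum_i l(q_i,p_i^0),\qquad \Omega(Q)=E_Q(\Psi(X)).$$

Here $\Omega$ is a polynomial, affine in each variable. Consequently

$$\partial_iG(Q)=\operatorname{logit}q_i-h_i(Q),\qquad h_i:=\operatorname{logit}p_i^0-\partial_i\Omega, \tag{1}$$

and $h_i$ is a polynomial that does not involve $q_i$.

## 3 The proximal alternate minimisation algorithm

**Regularisation.** Fix $\lambda\ge0$. Moving a coordinate from $p$ to $q$ is charged $\lambda\,l(q,p)$, which is nonnegative and vanishes at $q=p$. Baqué et al. take $\lambda>0$, and $\lambda=0$ is the classical algorithm.

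**Minimisation procedure.** Start from any $Q^0\in(0,1)^N$, for instance the prior. The sweep from $Q^t$ to $Q^{t+1}$ passes through the points

$$Q^{t,i}=(q_1^{t+1},\dots,q_i^{t+1},q_{i+1}^t,\dots,q_N^t),\qquad 0\le i\le N,$$

where $q_i^{t+1}$ minimises

$$\varphi(q)=G(q_1^{t+1},\dots,q_{i-1}^{t+1},q,q_{i+1}^t,\dots,q_N^t)+\lambda\,l(q,q_i^t).$$

By (1),

$$\varphi'(q)=(1+\lambda)\operatorname{logit}q-h_i(Q^{t,i-1})-\lambda\operatorname{logit}q_i^t,\qquad \varphi''(q)=\frac{1+\lambda}{q(1-q)}\ge4 .$$

The minimiser is therefore unique, lies in $(0,1)$, and is given by

$$(1+\lambda)\operatorname{logit}q_i^{t+1}=h_i(Q^{t,i-1})+\lambda\operatorname{logit}q_i^t. \tag{2}$$

## 4 Convergence of the iterates

### 4.1 A general criterion

**Lemma 1.** *Let $(Q^t)$ be a bounded sequence in $\mathbb R^N$ with $\|Q^{t+1}-Q^t\|\to0$. If its set of cluster points is countable, then it converges.*

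*Proof.* Suppose that $\liminf_t q_i^t<\limsup_t q_i^t$ for some $i$, and take any $z$ strictly between these two numbers. There are infinitely many $t$ with $q_i^t\le z<q_i^{t+1}$. Along them $q_i^t\to z$, because the steps tend to zero. By boundedness, some cluster point has $i$-th coordinate $z$. There are uncountably many choices of $z$, a contradiction. ∎

### 4.2 Properties

**Vanishing steps.**

**Lemma 2.** *All the points $Q^{t,i}$ lie in a compact box $\Sigma\subset(0,1)^N$, and*

$$2\|Q^{t+1}-Q^t\|^2\le G(Q^t)-G(Q^{t+1}). \tag{3}$$

*In particular, $\|Q^{t+1}-Q^t\|\to0$.*

*Proof.* Let $M$ bound every $|\operatorname{logit}q_i^0|$, and every $|h_i|$ on $[0,1]^N$. By (2), $\operatorname{logit}q_i^{t+1}$ is a convex combination of $\operatorname{logit}q_i^t$ and a value of $h_i$. Hence the iterates stay in $\Sigma=\{Q:|\operatorname{logit}q_i|\le M\text{ for all }i\}$.

Since $\varphi'(q_i^{t+1})=0$ and $\varphi''\ge4$,

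$$2(q_i^{t+1}-q_i^t)^2\le\varphi(q_i^t)-\varphi(q_i^{t+1})\le G(Q^{t,i-1})-G(Q^{t,i}).$$

Summing over $i$ gives (3). As $G$ is bounded on $\Sigma$, the right side of (3) is summable in $t$. ∎

**Countably many critical points.** We use the following textbook form of implicit differentiation (Lang, 2002, Chapter VIII, §5).

> (E) If $F\subset K\subset V$ are fields of characteristic zero and $K/F$ is finite, then every derivation $F\to V$ extends uniquely to a derivation $K\to V$.

In one variable, the next lemma says that $\log y$ is not an algebraic function $u(y)$. The reason is that $y\,u'(y)$ has no constant term, so it cannot equal 1. The same reason works in any dimension.

**Lemma 3.** *Let $k$ be a subfield of $\mathbb R$, let $y_1,\dots,y_N$ be nonzero reals, and put $K=k(y_1,\dots,y_N)$. Let $D:K\to\mathbb R$ be a $k$-derivation. If there are $u_1,\dots,u_N\in K$ with $Dy_i=y_i\,Du_i$ for all $i$, then $D=0$.*

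*Proof.* Renumber so that $y_1,\dots,y_d$ is a transcendence basis of $K/k$. Then $K$ is finite over $F=k(y_1,\dots,y_d)$. By (E), it suffices to show that the numbers $w_j=Dy_j/y_j$, for $j\le d$, all vanish. We may assume $d\ge1$.

Extend the derivations $D_j=y_j\,\partial/\partial y_j$ of $F$ to derivations $K\to K$. The $k$-derivations $D_iD_j-D_jD_i$ and $D-\sum_jw_jD_j$ vanish at $y_1,\dots,y_d$, hence on $K$ by (E). Thus the $D_j$ commute, and the hypothesis $w_i=Du_i$ becomes

$$w=Aw,\qquad A=(D_ju_i)_{i,j\le d}\in K^{d\times d}.$$

It remains to prove that $\det(I-A)\ne0$.

*Taking constant terms.* We construct a $k$-linear map $T:K\to k$ such that

$$T(1)=1,\qquad T(D_jg)=0\quad\text{for all }g\in K,\ j\le d. \tag{4}$$

First map $K$ to $F$ by averaging over the Galois group of a Galois closure of $K/F$. This commutes with each $D_j$. Indeed, $D_j$ extends uniquely from $F$ to the closure, so $\sigma^{-1}D_j\sigma=D_j$ for every $\sigma$ in the group.

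Then, for $m=d,d-1,\dots,1$, map $k(y_1,\dots,y_m)$ to $k(y_1,\dots,y_{m-1})$ by taking the constant term of the Laurent expansion in $y_m$ at $0$. The derivations act on this expansion term by term. So this step kills the image of $D_m$ and commutes with $D_j$ for $j<m$. The composite $T$ of all these maps satisfies (4).

*The determinant has constant term 1.* The quantity $\det(I-A)-1$ is a signed sum of the nonempty principal minors of $A$. The minor with indices $1,\dots,r$ is

$$\det(D_ju_i)_{i,j\le r}=\sum_{\pi\in S_r}\operatorname{sgn}(\pi)\,D_{\pi(1)}\Bigl(u_1\prod_{i=2}^rD_{\pi(i)}u_i\Bigr).$$

To check this, expand the right side by the product rule. The terms in which $u_1$ is differentiated give the left side. Those containing $D_{\pi(1)}D_{\pi(i)}u_i$ cancel in pairs, on exchanging $\pi(1)$ and $\pi(i)$.

By (4), $T$ kills this minor, and likewise every other nonempty principal minor. Hence $T(\det(I-A))=1$, and so $\det(I-A)\neq0$. ∎

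**Proposition 4.** *The set of critical points of $G$ in $(0,1)^N$ is countable.*

*Proof.* In terms of the odds $y_i=q_i/(1-q_i)$, equation (1) identifies the critical points with the solutions $y\in(0,\infty)^N$ of

$$\log y_i=R_i(y)\quad(1\le i\le N),\qquad R_i(y):=h_i\Bigl(\frac{y_1}{1+y_1},\dots,\frac{y_N}{1+y_N}\Bigr). \tag{5}$$

Let $k\subset\mathbb R$ be the countable field generated by the coefficients of the $h_i$. To each solution $y$, attach the ideal $\{f\in k[Y_1,\dots,Y_N]:f(y)=0\}$. This polynomial ring is countable, and its ideals are finitely generated by Hilbert's basis theorem. So it has only countably many ideals.

Suppose that (5) has uncountably many solutions. Then uncountably many of them share one ideal. An uncountable subset of $\mathbb R^N$ has a non-isolated point, so among these solutions there are $y$ and $y^{(n)}\ne y$ with $y^{(n)}\to y$. After passing to a subsequence,

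$$\frac{y^{(n)}-y}{\|y^{(n)}-y\|}\to v,\qquad\|v\|=1 .$$

For any function $r$ differentiable at $y$, the first-order expansion at $y$ shows that

$$r(y^{(n)})=r(y)\text{ for all large }n\quad\Longrightarrow\quad\nabla r(y)\cdot v=0. \tag{6}$$

Every element of $K=k(y_1,\dots,y_N)$ has the form $r(y)$, where $r$ is a rational function over $k$ whose denominator is nonzero at $y$. Define

$$D\bigl(r(y)\bigr)=\nabla r(y)\cdot v .$$

This is well defined. Indeed, if $r(y)=0$, the numerator of $r$ belongs to the common ideal. It therefore vanishes at every $y^{(n)}$, and (6) applies. By the product rule, $D:K\to\mathbb R$ is a $k$-derivation, and $Dy_i=v_i$.

Finally, apply (6) to $r(Y)=\log Y_i-R_i(Y)$. This gives $Dy_i=y_i\,Du_i$ with $u_i=R_i(y)\in K$. Lemma 3 yields $D=0$, so $v=0$, a contradiction. ∎

### 4.3 Convergence

**Theorem 5 (Convergence).** *For every energy $\Psi$, all priors $p_i^0\in(0,1)$, every $\lambda\ge0$ and every $Q^0\in(0,1)^N$, the sequence $(Q^t)$ converges to a critical point $\overline Q\in(0,1)^N$ of $G$.*

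*Proof.* By Lemma 2, the sequence stays in $\Sigma$ and its steps tend to zero. If $Q^t\to Q$ along a subsequence, then $Q\in\Sigma$, and every $Q^{t,i}$ tends to $Q$ along the same subsequence. Passing to the limit in (2) gives $\operatorname{logit}q_i=h_i(Q)$ for all $i$, so $Q$ is critical. The cluster points thus form a countable set by Proposition 4, and Lemma 1 applies. ∎

This completes the proof of the main theorem of Baqué et al. They also state a corollary, which converts a Łojasiewicz exponent $\theta$ at the limit into a rate. For completeness we derive it by the standard computation of Attouch and Bolte (2009). The existence of such an exponent for every analytic function is Łojasiewicz's theorem, which was not used above.

**Corollary 6.** *Let $\theta\in(0,1)$ and $c>0$ be such that $|G(Q)-G(\overline Q)|^\theta\le c\,\|\nabla G(Q)\|$ near $\overline Q$.*

*(i) If $\theta\le\frac12$, then $\|Q^t-\overline Q\|=O(\tau^t)$ for some $\tau\in(0,1)$.*

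*(ii) If $\theta>\frac12$, then $\|Q^t-\overline Q\|=O\bigl(t^{-(1-\theta)/(2\theta-1)}\bigr)$.*

*If the Hessian of $G$ at $\overline Q$ is positive definite, one can take $\theta=\frac12$.*

*Proof.* Put $s_t=\|Q^{t+1}-Q^t\|$ and $e_t=G(Q^t)-G(\overline Q)$, so that $e_t$ decreases to $0$. If some $e_t$ is zero, the sequence is eventually constant by (3). Assume then that all $e_t>0$. By (1) and (2),

$$\partial_iG(Q^t)=(1+\lambda)(\operatorname{logit}q_i^t-\operatorname{logit}q_i^{t+1})+h_i(Q^{t,i-1})-h_i(Q^t).$$

This is $O(s_t)$, since the functions involved are smooth on the box $\Sigma$. Hence $s_t\ge a\,e_t^\theta$ for some $a>0$ and all large $t$. For these $t$, (3) gives

$$e_t-e_{t+1}\ge2a\,s_t\,e_t^\theta\ge2a^2e_t^{2\theta}. \tag{7}$$

By concavity of $z\mapsto z^{1-\theta}$,

$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)\,e_t^{-\theta}(e_t-e_{t+1})\ge2a(1-\theta)\,s_t .$$

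Summing from $t$ onwards gives $\|Q^t-\overline Q\|=O(e_t^{1-\theta})$.

If $\theta\le\frac12$, then (7) gives $0<e_{t+1}\le(1-2a^2)e_t$ for large $t$, which proves (i). If $\theta>\frac12$, then (7) and the convexity of $z\mapsto z^{1-2\theta}$ give $e_{t+1}^{1-2\theta}-e_t^{1-2\theta}\ge2a^2(2\theta-1)$. So $e_t=O(t^{-1/(2\theta-1)})$, which proves (ii).

If the Hessian is positive definite, Taylor's formula gives $|G(Q)-G(\overline Q)|=O(\|Q-\overline Q\|^2)$ and $\|Q-\overline Q\|=O(\|\nabla G(Q)\|)$ near $\overline Q$. The hypothesis then holds with $\theta=\frac12$. ∎

## 5 Conclusion

The convergence of mean field coordinate updates comes from two properties of the entropy term. Its strong convexity makes the steps tend to zero. Its derivative is the logarithm of the odds, while the interaction terms are rational in the odds, and this leaves only countably many critical points. Neither property involves the proximal term. The Łojasiewicz inequality remains useful for general analytic objectives and for rates at degenerate limits, but the convergence theorem for mean field inference does not need it.
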